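\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pg}{\mathbb{P}^{g}}
\newcommand{\Eg}{\mathbb{E}^{g}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}[2]{\mathbb{D}_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\dd}{\mathrm{d}}

\title{Exact Outcome-Driven Variational Inference\\ via Optimal Rejection of Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
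\maketitle

\begin{abstract}
Rudner et al.\ (2021) bound the log-likelihood of a desired outcome from below by a value function that can be learned from single transitions. Their variational distributions keep the true dynamics, and the gap can be infinite even for a random walk. We let the variational process reject a transition and draw it again. With one extra reward term, which involves no transition density, their identity extends to this larger family and the best bound becomes exact. We then determine, in every environment, the least divergence from the posterior that is achievable with a given expected number of discarded transitions. The optimum is over all procedures that assemble a trajectory from distinct simulator calls, including sequential Monte Carlo and tree search. It is computed by a Bellman operator that caps next-state values at a reservation value. This operator has a unique fixed point, and policy iteration converges to it from every initialization, on general state and action spaces and without ergodicity. If the marginal likelihood and the nonzero transition probabilities are bounded below, exact inference discards $O((1-\gamma)^{-1/2})$ transitions, and this order cannot be improved.
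\end{abstract}

\section{Introduction}

A task can often be specified by naming the outcome that should occur. Rudner, Pong, McAllister, Gal and Levine~\cite{rudner} turn such a specification into an inference problem by conditioning a trajectory of unknown length on the outcome. Their main theorem writes the divergence from the resulting posterior as the log-marginal likelihood minus a value function. The value function obeys a one-step recursion, so the divergence can be minimized off-policy.

The theorem does not say how small the divergence can be made. Conditioning on success changes the law of the transitions as well as that of the actions, and the variational family of~\cite{rudner} cannot change the transitions. For a random walk between a goal and a trap, every member of that family is at infinite divergence. The established remedy is to learn a second dynamics model~\cite{chow,eysenbach}. The reward then contains the log-density ratio of the true and learned dynamics, and an error in estimating this ratio can invalidate the bound.

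We keep drawing every transition from the environment, and allow some draws to be thrown away. The number of draws then carries the information that the density ratio would have supplied. Discarded transitions also give a common measure of cost, by which the bound of~\cite{rudner}, multi-sample bounds and exact inference can be compared.

\paragraph{Contributions.}
Theorem~\ref{thm:identity} extends the variational identity of~\cite[Theorem~1]{rudner} to a family that contains the exact posterior. It retains additive rewards and single-transition backups. Theorem~\ref{thm:frontier} gives the optimal trade-off between divergence and discarded transitions, exactly and for each environment, over all adaptive sampling procedures. The best bound of~\cite{rudner} is the point of this trade-off at which nothing is discarded. No importance-weighted or particle bound that samples the true dynamics is tighter than ours at equal cost. Theorem~\ref{thm:pi} proves convergence of the corresponding policy iteration without the ergodicity and finite-action assumptions of~\cite[Theorem~2]{rudner}.

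\section{Preliminaries}

The state and action spaces $\calS,\calA$ are standard Borel, and all functions and kernels are measurable. We write $x=(s,a)$. The dynamics are $P(\cdot\mid x)$, the action prior is $\mu(\cdot\mid s)$, and integrals are written as $Pv(x)$ and $\mu w(s)$. The likelihood $\ell(x)$ is the probability or density of moving from $x$ to the outcome $g$. We assume only that it is bounded, and rescale it so that $0\le\ell\le1$. It may vanish. We use $\log0=-\infty$ and $0\cdot\infty=0$, and let $\calV$ be the set of functions $\calS\to[-\infty,0]$.

\paragraph{Outcome-Driven Inference.}
Under the prior $\PP$, at time $t$ an action $A_t\sim\mu(\cdot\mid S_t)$ is drawn and $X_t=(S_t,A_t)$. With probability $1-\gamma$, where $\gamma\in(0,1)$, the trajectory ends and $T=t$. Otherwise $S_{t+1}\sim P(\cdot\mid X_t)$. The marginal likelihood
\[
Z(s)=p(g\mid s)=\E_{\PP}[\ell(X_T)\mid S_0=s]
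\]
satisfies $Z=\mu[(1-\gamma)\ell+\gamma PZ]$. We fix any initial state $s_0$ with $Z(s_0)>0$. The posterior $\Pg$, with expectation $\Eg$, has density $\ell(X_T)/Z(s_0)$ with respect to $\PP$. Hence every law $\QQ$ on finite or infinite trajectories from $s_0$ satisfies
\begin{equation}\label{eq:elbo}
\KL{\QQ}{\Pg}=\log Z(s_0)+\KL{\QQ}{\PP}-\E_{\QQ}[\log\ell(X_T);\,T<\infty].
\end{equation}

\paragraph{The Fixed-Dynamics Bound.}
Replace $\mu$ by a policy $\pi$ and $\gamma$ by a continuation probability $q$, keep $P$, and call the resulting law $\QQ$. Theorem~1 of~\cite{rudner} states that $\KL{\QQ}{\Pg}=\log Z(s_0)-V(s_0)$, where
\begin{equation}\label{eq:old}
V=\pi Q-\KL{\pi}{\mu},\qquad Q=(1-q)\log\ell-\kl(q\,\|\,\gamma)+q\,PV,
\end{equation}
and $\kl$ is the divergence between Bernoulli laws. In that theorem $q$ depends on time, and in the accompanying algorithm it depends on $x$. We allow $q=q(x)$ and call these laws the \emph{fixed-dynamics family}. Theorem~\ref{thm:frontier} will show that dependence on time or history would not improve the bound.

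\paragraph{Relative Entropy.}
We use three standard facts~\cite{dupuis}. The Gibbs formula says that $\rho f-\KL{\rho}{m}\le\log me^f$ for probability measures $\rho,m$ and $f$ bounded above, with equality for $\rho\propto e^fm$. The Donsker--Varadhan formula says that $\KL{\rho}{m}=\sup_f\{\rho f-\log me^f\}$ over bounded $f$. The chain rule says that the divergence between two laws of a sequence is the expected sum of the divergences between their successive conditional laws.

\section{Outcome-Driven Inference with Rejected Transitions}

We first treat one transition. We then derive the variational identity for whole trajectories, and finally show that the resulting family is optimal at every cost.

\subsection{Warm-up: Redrawing a Single Transition}

Fix $x$ and drop it from the notation. Let $\alpha:\calS\to[0,1]$ have mean $\ab=P\alpha>0$. Draw $Y_1,Y_2,\dots$ from $P$, accept $Y_i$ with probability $\alpha(Y_i)$, and let $N$ be the first accepted index. Then $Y_N$ has law $\nu=\alpha P/\ab$. The divergence $\KL{\nu}{P}$ involves the unknown number $\log\ab$. We handle it with a variational parameter $\kappa>0$ and the function $d(y)=y-1-\log y\ge0$.

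\begin{proposition}\label{prop:one}
For all such $\alpha$ and $\kappa$,
\begin{equation}\label{eq:one}
\E\Big[1+\log\frac{\kappa}{\alpha(Y_N)}-\kappa N\Big]=-\KL{\nu}{P}-d(\kappa/\ab).
\end{equation}
Let $\lambda\ge0$, and let $v\in\calV$ satisfy $Pe^v>0$. Then the reservation value
\begin{equation}\label{eq:b}
b=\inf\{c\in\mathbb{R}:P(v-c)^+\le\lambda\}
\end{equation}
is finite, $P(v-b)^+=\lambda$, and
\begin{equation}\label{eq:C}
\max_{\alpha}\big\{\nu v-\KL{\nu}{P}-\lambda\,\E[N-1]\big\}=C_\lambda v:=\lambda+\log Pe^{\min(v,b)}.
\end{equation}
The maximum is attained by $\alpha=\min(1,e^{v-b})$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

When $Pe^v=0$ we put $C_\lambda v=-\infty$, which is again the maximum in~\eqref{eq:C}. The number $\lambda$ is a price for each rejection. At $\lambda=0$ we obtain the exact backup $\log Pe^v$. If $v\ge-\lambda$, then $b\le-\lambda$, nothing is rejected, and we obtain the backup $Pv$ of~\eqref{eq:old}. The threshold~\eqref{eq:b} is Weitzman's~\cite{weitzman}, and acceptance functions of this clipped form appear in~\cite{grover,verine}.

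\subsection{Rejection as Variational Inference}

A \emph{strategy} $\sigma=(\pi,q,\alpha,\kappa)$ consists of a policy $\pi$, a continuation probability $q(x)$, an acceptance probability $\alpha(x,s')$ whose mean $\ab(x)$ under $P(\cdot\mid x)$ is positive, and a function $\kappa(x)>0$. Whenever it continues, it redraws the next state until one is accepted. Let $\QQ^\sigma$ be the law of the accepted trajectory, with expectation $\E^\sigma$ and transition kernel $\nu=\alpha P/\ab$. The expected number of rejections is
\[
W(\sigma)=\E^\sigma\sum_{t<T}\Big(\frac1{\ab(X_t)}-1\Big).
\]
Equation~\eqref{eq:one} suggests the following reward for each draw:
\[
r(x,s')=\alpha(x,s')\Big(1+\log\frac{\kappa(x)}{\alpha(x,s')}\Big)-\kappa(x)\le0.
\]
For $\lambda\ge0$, consider the recursion
\begin{align}
V(s)&=\pi Q(s)-\KL{\pi(\cdot\mid s)}{\mu(\cdot\mid s)},\label{eq:V}\\
Q(x)&=(1-q(x))\log\ell(x)-\kl(q(x)\,\|\,\gamma)+q(x)R(x),\label{eq:Q}\\
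R(x)&=\E_{s'\sim P(\cdot\mid x)}\big[r(x,s')+\alpha(x,s')V(s')+(1-\alpha(x,s'))(R(x)-\lambda)\big].\label{eq:R}
\end{align}
All rewards are nonpositive. Iterating from $R=0$ therefore gives a decreasing sequence, and its limit is the greatest solution with values in $[-\infty,0]$. We denote this solution by $(V^\sigma_\lambda,Q^\sigma_\lambda,R^\sigma_\lambda)$.

\begin{theorem}[Exact Outcome-Driven Variational Inference]\label{thm:identity}
For every strategy $\sigma$ and every $\lambda\ge0$,
\begin{equation}\label{eq:identity}
\log Z(s_0)-V^\sigma_\lambda(s_0)=\KL{\QQ^\sigma}{\Pg}+\E^\sigma\sum_{t<T}d\Big(\frac{\kappa(X_t)}{\ab(X_t)}\Big)+\lambda W(\sigma).
\end{equation}
There is a strategy $\sigma_0$, independent of $s_0$, with $\QQ^{\sigma_0}=\Pg$, $\kappa=\ab$ and $W(\sigma_0)<\infty$. In particular,
\[
\max_\sigma V^\sigma_0(s_0)=\log p(g\mid s_0).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:identity}.
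\end{proof}

For $\alpha\equiv\kappa\equiv1$ we have $r=0$ and $R=PV$, and~\eqref{eq:identity} becomes the identity of Rudner et al. The proof of~\eqref{eq:identity} also applies when $\gamma$ depends on the state, provided the prior terminates almost surely. Appending time to the state therefore covers their time-dependent $q$ and general prior on $T$. The bound is valid for every $\alpha$ and $\kappa$, however poorly they have been fitted.

Rejections are needed only for inference. The bound also applies to the policy when it is run in the ordinary way.

\begin{corollary}
Let $Z^\pi$ be the marginal likelihood when actions are drawn from $\pi$ in place of $\mu$. For every strategy $\sigma$ with policy $\pi$, we have $\log Z^\pi(s_0)\ge V_0^\sigma(s_0)$.
\end{corollary}
\begin{proof}
Replacing $\mu$ by $\pi$ removes a nonnegative penalty from~\eqref{eq:V}. The resulting value is at most $\log Z^\pi(s_0)$, as shown in Appendix~\ref{app:identity}.
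\end{proof}

\subsection{The Optimal Trade-off between Divergence and Discarded Transitions}

Extra transitions could also be spent on parallel rollouts, on backtracking, or on joining pieces of different rollouts. The next definition admits all of these.

\begin{definition}\label{def:sampler}
A \emph{sampler} makes an almost surely finite number $N$ of calls $(\hat X_i,Y_i)$ to the dynamics. For some filtration $(\mathcal F_i)$, the event $\{N\ge i\}$ and the pair $\hat X_i$ are $\mathcal F_{i-1}$-measurable, and $Y_i$ is $\mathcal F_i$-measurable with conditional law $P(\cdot\mid\hat X_i)$ given $\mathcal F_{i-1}$. The sampler returns a finite trajectory $\tau$ from $s_0$ whose transitions $(X_t,S_{t+1})$, $t<T$, are calls with distinct indices. Its \emph{waste} is $\E[N-T]$. For $B\in[0,\infty)$, let $\Gamma(B)$ be the infimum of $\KL{\QQ}{\Pg}$ over the output laws $\QQ$ of samplers with waste at most $B$.
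\end{definition}

A sampler may know $P$ and $\ell$, and may use unlimited computation and randomness. Every strategy that terminates almost surely is a sampler with waste $W(\sigma)$.

\begin{definition}\label{def:op}
For $\lambda\in[0,\infty)$ and $v\in\calV$, compute $b(x)$ and $C_\lambda v(x)$ from $P(\cdot\mid x)$ as in Proposition~\ref{prop:one}, and set
\[
w=(1-\gamma)\ell+\gamma e^{C_\lambda v},\qquad \calT_\lambda v=\log\mu w.
\]
The \emph{greedy strategy} for $v$ is
\[
\pi(\dd a\mid s)=\frac{w(s,a)\,\mu(\dd a\mid s)}{\mu w(s)},\quad q=\frac{\gamma e^{C_\lambda v}}{w},\quad \alpha(x,s')=\min(1,e^{v(s')-b(x)}),\quad\kappa=\ab.
\]
We take $\pi=\mu$ where $\mu w=0$, $q=0$ where $w=0$, and $\alpha=1$ where $Pe^v=0$.
\end{definition}

Let $V_\lambda=\sup_\sigma V^\sigma_\lambda$, and let $\sigma_\lambda$ be the greedy strategy for $V_\lambda$. Write $D_\lambda=\KL{\QQ^{\sigma_\lambda}}{\Pg}$ and $W_\lambda=W(\sigma_\lambda)$.

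\begin{theorem}[Optimality among All Samplers]\label{thm:frontier}
For every $\lambda\in[0,\infty)$, the strategy $\sigma_\lambda$ attains $V_\lambda$, and $D_\lambda,W_\lambda$ are finite. Moreover:
\begin{enumerate}
\item Every sampler with output law $\QQ$ and finite waste $W$ satisfies
\begin{equation}\label{eq:frontier}
\KL{\QQ}{\Pg}+\lambda W\ \ge\ D_\lambda+\lambda W_\lambda+\KL{\QQ}{\QQ^{\sigma_\lambda}}.
\end{equation}
\item On $[0,\infty)$, $D_\lambda$ is continuous and nondecreasing, $W_\lambda$ is continuous and nonincreasing, and
\[
\Gamma(W_\lambda)=D_\lambda.
\]
Also $\Gamma(B)=0$ if and only if $B\ge W_0$, and $\Gamma(B)=\infty$ if $B<\lim_{\lambda\to\infty}W_\lambda$.
\item For every sampler with finite divergence and finite waste, there is a strategy with $\kappa=\ab$ whose divergence and waste are no larger. In particular, $\Gamma(0)$ is the infimum of the divergence over the fixed-dynamics family.
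\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:frontier}.
\end{proof}

An optimal sampler therefore follows a single trajectory and never returns to an earlier step. The last term in~\eqref{eq:frontier} shows that any nearly optimal sampler has nearly the same output law. The theorem also compares $V_0^{\sigma_\lambda}$ with multi-sample lower bounds.

\begin{corollary}\label{cor:particles}
Suppose a sampler with waste at most $W_\lambda$ also returns a weight $\hat Z\ge0$ such that $\E[\hat Zf(\tau)]\le Z(s_0)\,\Eg f$ for all $f\ge0$. Then $\E\log\hat Z\le V_0^{\sigma_\lambda}(s_0)$.
\end{corollary}
\begin{proof}
For bounded $f$, Jensen's inequality gives $\E\log\hat Z+\E f(\tau)\le\log Z(s_0)+\log\Eg e^f$. By the Donsker--Varadhan formula, $\E\log\hat Z\le\log Z(s_0)-\KL{\QQ}{\Pg}$, an inequality known from~\cite{naesseth,domke}. The right side is at most $\log Z(s_0)-D_\lambda=V_0^{\sigma_\lambda}(s_0)$.
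\end{proof}

The hypothesis is proper weighting. It holds for importance-weighted bounds~\cite{burda} and sequential Monte Carlo bounds~\cite{maddison,naesseth} that draw next states from $P$, with $\tau$ selected in proportion to its final weight.

We next bound the cost of closing the gap. Let $\Lambda=-\log Z(s_0)$, let $H=\Eg T$, and let $M(x)$ be the essential supremum of $Z$ under $P(\cdot\mid x)$.

\begin{proposition}\label{prop:cost}
We have $H\le2(\Lambda+1)/(1-\gamma)$, and the least waste of an exact sampler is
\begin{equation}\label{eq:W0}
W_0=\frac1{Z(s_0)}\,\E_\PP\sum_{t<T}(M-PZ)(X_t).
\end{equation}
\begin{enumerate}
\item If every $P(\cdot\mid x)$ consists of atoms of mass at least $\delta$, then $W_0\le\sqrt{2H\Lambda/\delta}+\Lambda/\delta$.
\item Suppose that, for some $\eta>0$, $P\log Z$ is finite and $Pe^{p(\log Z-P\log Z)}\le e^{p^2\eta^2/2}$ at every $x$ and for all $p\ge0$. For $0<\varepsilon<\min(1,H)$, let $k=\exp\big(2\eta^2+\eta\sqrt{2\log(H/\varepsilon)}\big)$. Then $\Gamma\big(kH/(1-\varepsilon)\big)\le-\log(1-\varepsilon)$.
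\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

For fixed $\Lambda$ and $\delta$, the first bound is $O((1-\gamma)^{-1/2})$. Section~\ref{sec:examples} shows that this order is necessary. The second bound covers continuous noise, for example additive Gaussian noise with Lipschitz $\log Z$. Its cost grows more slowly than any power of $1/\varepsilon$.

\section{Learning with Rejected Transitions}

We now show that policy iteration finds the optimal strategies, and that its updates can be expressed through single transitions.

\subsection{Policy Iteration}

\begin{theorem}[Policy Iteration without Ergodicity]\label{thm:pi}
Fix $\lambda\in[0,\infty)$.
\begin{enumerate}
\item \emph{Evaluation.} For every strategy $\sigma$, iterating~\eqref{eq:V}--\eqref{eq:R} from any bounded $R$ converges pointwise to $R^\sigma_\lambda$.
\item \emph{Improvement.} If $\sigma^+$ is greedy for $V^\sigma_\lambda$, then $V^{\sigma^+}_\lambda\ge\calT_\lambda V^\sigma_\lambda\ge V^\sigma_\lambda$.
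\item \emph{Convergence.} $V_\lambda$ is the only fixed point of $\calT_\lambda$ in $\calV$. From any initial strategy, including one of value $-\infty$, the iterates $\sigma^{(j+1)}=(\sigma^{(j)})^+$ satisfy $V_\lambda^{\sigma^{(j)}}\uparrow V_\lambda$ pointwise, and
\[
\KL{\QQ^{\sigma^{(j)}}}{\QQ^{\sigma_\lambda}}\le V_\lambda(s_0)-V_\lambda^{\sigma^{(j)}}(s_0)\longrightarrow0.
\]
The convergence is geometric if $\calS$ is finite or $\inf\ell>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pi}.
\end{proof}

Suppose $\ell\ge e^{-\lambda}$ and we start from the prior strategy $(\mu,\gamma,1,1)$. All values are then at least $-\lambda$, so no iterate rejects. In this case the theorem gives convergence within the fixed-dynamics family, with $\pi$ and $q$ updated jointly. When $\ell$ can vanish, uniqueness may fail for that family (Section~\ref{sec:examples}), although it holds at every finite price.

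\subsection{Off-Policy Actor--Critic Updates}

A rejection in~\eqref{eq:R} bootstraps from the same pair $x$. Thus one stored transition $(x,s')$ gives an unbiased target, and the environment need not be reset. The greedy step also reduces to regression. For $\lambda>0$ and a real-valued critic $v\le0$, differentiation shows that
\[
b(x)=\arg\min_{c}\ \E_{s'}\big[\tfrac12((v(s')-c)^+)^2+\lambda c\big],\qquad
\kappa(x)=\arg\min_{c}\ \E_{s'}\big[(\alpha(x,s')-c)^2\big].
\]
We then have $C_\lambda v=\lambda+b+\log\kappa$, from which Definition~\ref{def:op} gives $q$ and $\pi$. An actor--critic method would therefore fit two additional scalar functions of $x$. As in~\cite{rudner}, the likelihood $\ell$ must be supplied or learned. Our guarantees concern exact updates with the true $\ell$.

\section{Related Work}

Planning by conditioning on a goal goes back to Attias~\cite{attias} and, with a random horizon, to Toussaint and Storkey~\cite{toussaint}. It is classical that control and inference agree exactly when the controller may alter the dynamics at a KL cost~\cite{todorov,kappen}. Levine~\cite{levine} explains the approximation obtained by fixing the dynamics, which Rudner et al.~\cite{rudner} combine with a variational termination time. Chow et al.~\cite{chow} and Eysenbach et al.~\cite{eysenbach} optimize over learned dynamics. The latter also give a tight bound, and note that their implemented objective is guaranteed to be a bound only when its density-ratio classifier is Bayes-optimal. Theorem~\ref{thm:identity} achieves tightness without such a ratio. Ito and Kashima~\cite{ito} instead use R\'enyi divergences, which lead to an exponential-utility objective.

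Grover et al.~\cite{grover} define variational families by rejection sampling. Their bound contains the logarithm of the acceptance rate, which~\eqref{eq:one} removes by applying the usual tangent bound for the logarithm to the expected number of draws. Sharma et al.~\cite{sharma} combine rejection with particle filters, and Madhow et al.~\cite{madhow} analyze stepwise rejection guided by soft values. The closest result to Theorem~\ref{thm:frontier} is that of Verine et al.~\cite{verine}. They show that a clipped likelihood ratio is the best acceptance function for a single draw on a finite space under a budget, for every $f$-divergence. We treat one divergence, but allocate the budget along a controlled trajectory of random length and compete with all adaptive samplers. Azarmehr, Behnezhad and Ghafari~\cite{azarmehr} study optimal rewinding of a Markov chain when the objective is the hitting time of a target.

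The reservation value comes from Weitzman's search problem~\cite{weitzman}, which Kalayci et al.~\cite{kalayci} apply to best-of-$N$ sampling. Our proof of~\eqref{eq:frontier} adapts the amortization argument of Kleinberg, Waggoner and Weyl~\cite{kleinberg}, in which the cost of a draw is charged to its excess over the reservation value. We also use standard arguments from negative dynamic programming~\cite{strauch}, from occupation measures~\cite{altman}, and from the theory of monotone concave operators~\cite{krasnoselskii}. Faster local rates are known for soft policy iteration in finite problems with a fixed discount~\cite{cen,li}. Those results do not address a variable termination time or infinite costs.

\section{Evaluation on Solvable Examples}\label{sec:examples}

We compare the two families analytically in three finite environments, each with $\ell(x)=P(g\mid x)$.

\paragraph{A Corridor.}
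Let $n\ge2$. Take a single action and a simple random walk on $\{0,\dots,2n\}$, absorbed at both ends. Set $s_0=n$, $g=2n$ and $\gamma=1-n^{-2}$. The absorption time $\theta$ has mean $n^2$. Symmetry and Jensen's inequality give $Z(s_0)\ge\frac12\E\gamma^{\theta}\ge\frac12\gamma^{n^2}\ge\frac18$. Proposition~\ref{prop:cost} with $\delta=\frac12$ then gives $W_0\le10n$.

Conversely, consider a sampler with finite divergence and finite waste. By Lemma~\ref{lem:length}, $\E N<\infty$. The displacement of each call has conditional mean zero and size at most one, so the displacements of all calls have expected sum zero. The output ends at $2n-1$ or $2n$, so its displacements sum to at least $n-1$. The waste is therefore at least $n-1$, and
\[
\Gamma(B)=\infty\quad\text{for }B<n-1,\qquad \Gamma(B)=0\quad\text{for }B\ge10n.
\]
Since $n=(1-\gamma)^{-1/2}$, the order in Proposition~\ref{prop:cost} is sharp. The bound of~\cite{rudner} is $-\infty$ here. So is every importance-weighted bound based on finitely many independent rollouts, because all weights vanish with positive probability. By Kolmogorov's inequality, $\Pg(T\le j)\le8j/(n-1)^2$, so $H$ has order $n^2$. Exact inference thus discards only an $O(1/n)$ fraction of the expected number of draws.

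\paragraph{A Risky Shortcut.}
At $s_0$ the prior chooses uniformly between two actions. The first leads to $g$ with probability $\varepsilon$ and otherwise to an absorbing trap. The second leads with equal probabilities to the trap or to a state that moves surely to $g$. From $g$ the agent enters the trap. With fixed dynamics, the only way to obtain a finite value is to choose the first action and stop. The best such policy reaches $g$ with probability $\varepsilon$, whereas the prior policy does so with probability above $\frac14$. The strategy $\sigma_0$ chooses the second action with probability $\gamma/(\gamma+2\varepsilon)$ and has waste below one.

\paragraph{A Spurious Fixed Point.}
Let $g$ be absorbing. Suppose $s_0$ moves with equal probabilities to itself or to a state that leads surely to $g$. The two states other than $s_0$ have value zero. With $Pv$ in place of $C_\lambda v$, the fixed-point equation at $s_0$ is $v=\log\gamma+v/2$. It is solved by $2\log\gamma$ and also by $-\infty$, the value of the prior strategy. Theorem~\ref{thm:pi} excludes a second solution for every finite $\lambda$.

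\section{Conclusion}

Allowing transitions to be rejected makes the outcome-driven variational bound exact while preserving its one-step recursion. Pricing the rejections gives a Bellman operator whose greedy strategies are optimal among all samplers, and policy iteration finds them without assumptions on the dynamics. This optimality concerns the cost of producing a trajectory. It does not count the cost of learning the strategy, and it does not cover methods that reuse a call or simulate a fitted model. Sample complexity and function approximation remain open.

\begin{thebibliography}{99}\small
\bibitem{altman} E. Altman. \emph{Constrained Markov Decision Processes}. Chapman \& Hall, 1999.
\bibitem{attias} H. Attias. Planning by probabilistic inference. \emph{AISTATS}, 2003.
\bibitem{azarmehr} A. Azarmehr, S. Behnezhad, A. Ghafari. Caterpillar of thoughts: The optimal test-time algorithm for large language models. arXiv:2603.22784, 2026.
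\bibitem{burda} Y. Burda, R. Grosse, R. Salakhutdinov. Importance weighted autoencoders. \emph{ICLR}, 2016.
\bibitem{cen} S. Cen, C. Cheng, Y. Chen, Y. Wei, Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. arXiv:2007.06558, 2020.
\bibitem{chow} Y. Chow, B. Cui, M. Ryu, M. Ghavamzadeh. Variational model-based policy optimization. \emph{IJCAI}, 2021.
\bibitem{domke} J. Domke, D. Sheldon. Divide and couple: Using Monte Carlo variational objectives for posterior approximation. \emph{NeurIPS}, 2019.
\bibitem{dupuis} P. Dupuis, R. S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
\bibitem{eysenbach} B. Eysenbach, A. Khazatsky, S. Levine, R. Salakhutdinov. Mismatched no more: Joint model-policy optimization for model-based RL. \emph{NeurIPS}, 2022.
\bibitem{grover} A. Grover, R. Gummadi, M. L\'azaro-Gredilla, D. Schuurmans, S. Ermon. Variational rejection sampling. \emph{AISTATS}, 2018.
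\bibitem{ito} K. Ito, K. Kashima. Risk-sensitive control as inference with R\'enyi divergence. arXiv:2411.01827, 2024.
\bibitem{kalayci} Y. Kalayci, V. Raman, S. Dughmi. Optimal stopping vs best-of-$N$ for inference time optimization. Preprint, 2025.
\bibitem{kappen} H. J. Kappen, V. G\'omez, M. Opper. Optimal control as a graphical model inference problem. \emph{Machine Learning} 87, 2012.
\bibitem{kleinberg} R. Kleinberg, B. Waggoner, E. G. Weyl. Descending price optimally coordinates search. \emph{EC}, 2016.
\bibitem{krasnoselskii} M. A. Krasnosel'skii. \emph{Positive Solutions of Operator Equations}. Noordhoff, 1964.
\bibitem{levine} S. Levine. Reinforcement learning and control as probabilistic inference: Tutorial and review. arXiv:1805.00909, 2018.
\bibitem{li} Z. Li et al. Bridging the gap between Newton--Raphson method and regularized policy iteration. arXiv:2310.07211, 2023.
\bibitem{maddison} C. J. Maddison et al. Filtering variational objectives. \emph{NeurIPS}, 2017.
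\bibitem{madhow} S. Madhow, Y. Liang, N. Shroff, Y. Liang, Y.-X. Wang. Learnable Chernoff baselines for inference-time alignment. arXiv:2602.07738, 2026.
\bibitem{naesseth} C. A. Naesseth, S. W. Linderman, R. Ranganath, D. M. Blei. Variational sequential Monte Carlo. \emph{AISTATS}, 2018.
\bibitem{rudner} T. G. J. Rudner, V. H. Pong, R. McAllister, Y. Gal, S. Levine. Outcome-driven reinforcement learning via variational inference. \emph{NeurIPS}, 2021. arXiv:2104.10190.
\bibitem{sharma} R. Sharma et al. Variational rejection particle filtering. arXiv:2103.15343, 2021.
\bibitem{strauch} R. E. Strauch. Negative dynamic programming. \emph{Annals of Mathematical Statistics} 37, 1966.
\bibitem{todorov} E. Todorov. Linearly-solvable Markov decision problems. \emph{NeurIPS}, 2006.
\bibitem{toussaint} M. Toussaint, A. Storkey. Probabilistic inference for solving discrete and continuous state Markov decision processes. \emph{ICML}, 2006.
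\bibitem{verine} A. Verine, M. S. Pydi, B. Negrevergne, Y. Chevaleyre. Optimal budgeted rejection sampling for generative models. \emph{AISTATS}, 2024.
\bibitem{weitzman} M. L. Weitzman. Optimal search for the best alternative. \emph{Econometrica} 47, 1979.
\end{thebibliography}

\appendix
\section*{Supplementary Material}
\section{Proofs \& Derivations}

The lemmas are collected in Appendix~\ref{app:lemmas}. Among the results of the main text, they use only Proposition~\ref{prop:one}.

\subsection{The Single-Transition Objective}\label{app:one}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
We have $\E N=1/\ab$ and $\KL{\nu}{P}=\nu\log\alpha-\log\ab$, which is finite because $\alpha\log\alpha$ is bounded. The left side of~\eqref{eq:one} is $1+\log\kappa-\nu\log\alpha-\kappa/\ab$. Substituting for $\nu\log\alpha$ gives~\eqref{eq:one}.

The function $\phi(c)=P(v-c)^+$ is finite, continuous and nonincreasing. It is strictly decreasing where it is positive. It vanishes at $0$, and it tends to $\infty$ as $c\to-\infty$ because $P(v>-\infty)>0$. Hence $b$ is finite and $\phi(b)=\lambda$.

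Let $u\ge0$ satisfy $Pu\le\lambda$. Since $\alpha\le1$, we have $\nu u\le\lambda/\ab$. With the Gibbs formula this gives
\[
\nu v-\KL{\nu}{P}-\lambda(1/\ab-1)\le\lambda+\nu(v-u)-\KL{\nu}{P}\le\lambda+\log Pe^{v-u}.
\]
Take $u=(v-b)^+$ and $\alpha=e^{v-u-b}=\min(1,e^{v-b})$. The first inequality is then an equality because $Pu=\lambda$ and $\alpha=1$ wherever $u>0$. The second is an equality because $\nu\propto e^{v-u}P$. This proves~\eqref{eq:C}, and also the dual formula
\begin{equation}\label{eq:dual}
e^{C_\lambda v}=\min_{u\ge0,\ Pu\le\lambda}e^\lambda P[e^{-u}e^v].
\end{equation}
Both sides of~\eqref{eq:dual} vanish when $Pe^v=0$, so it holds in that case too.
\end{proof}

\subsection{The Variational Identity}\label{app:identity}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Lemma~\ref{lem:eval} writes $-V^\sigma_\lambda(s_0)$ as a series of nonnegative terms. Given the past up to $X_t$, the trajectory continues with probability $q(X_t)$. By Tonelli's theorem, the series equals
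\begin{multline*}
\E^\sigma\Big[\sum_{t\le T}\big(\KL{\pi}{\mu}(S_t)+\kl(q(X_t)\,\|\,\gamma)\big)+\sum_{t<T}\KL{\nu}{P}(X_t)\Big]\\
-\E^\sigma[\log\ell(X_T);\,T<\infty]+\E^\sigma\sum_{t<T}d(\kappa/\ab)(X_t)+\lambda W(\sigma).
\end{multline*}
Pad finite trajectories with a cemetery symbol. By the chain rule, the first line is $\KL{\QQ^\sigma}{\PP}$. Equation~\eqref{eq:elbo} now gives~\eqref{eq:identity}.

The displayed expansion holds from any initial state $s$. If $V^\sigma_\lambda(s)$ is finite, it shows that $\QQ^\sigma\ll\PP$, and hence that $T<\infty$ and $\ell(X_T)>0$ almost surely under $\QQ^\sigma$. This forces $Z(s)>0$. Thus $V^\sigma_\lambda\le\log Z$ holds at every state, including those with $Z=0$.

The function $\log Z$ is a fixed point of $\calT_0$. Let $\sigma_0$ be its greedy strategy, for which $b=\log M$. In Lemma~\ref{lem:density} with $\lambda=0$ and $v=\log Z$, the terms $u(X_t,S_{t+1})$ vanish almost surely, so the density is one. Both laws have total mass one, and therefore $\QQ^{\sigma_0}=\Pg$. Since $\kappa=\ab$, we obtain $V_0^{\sigma_0}=V_0=\log Z$. In particular the two uses of the symbol $\sigma_0$ agree.

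Where $PZ>0$, this strategy has $\ab=PZ/M$. Where $PZ=0$, we have $M=0$. On the event $\{T>t\}$, the posterior law of the trajectory up to $X_t$ has density $PZ(X_t)/Z(s_0)$ with respect to its prior law. Substituting in the definition of $W(\sigma_0)$ gives~\eqref{eq:W0}. Since $M\le1$, the waste is at most $\gamma/((1-\gamma)Z(s_0))$.
\end{proof}

\subsection{Optimality among All Samplers}\label{app:frontier}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\emph{Attainment.} By Lemma~\ref{lem:op}, $\calT_\lambda^j0$ decreases to a fixed point $\bar V\in\calV$. By monotonicity, $\bar V$ dominates every $v\in\calV$ with $v\le\calT_\lambda v$. Each $V^\sigma_\lambda$ is such a function, by Lemmas~\ref{lem:eval} and~\ref{lem:op}. If $\sigma$ is greedy for $\bar V$, then $\bar V=\calT^\sigma_\lambda\bar V$, so $\bar V\le V^\sigma_\lambda$ by Lemma~\ref{lem:eval}. Hence $V_\lambda=\bar V$ is the greatest fixed point, and $\sigma_\lambda$ attains it. Comparing with $\sigma_0$ in Theorem~\ref{thm:identity} gives
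\begin{equation}\label{eq:G}
0\le D_\lambda+\lambda W_\lambda=\log Z(s_0)-V_\lambda(s_0)\le\lambda W_0.
\end{equation}
Thus $D_\lambda$ and $W_\lambda$ are finite. In particular, $\sigma_\lambda$ terminates almost surely and is a sampler.

\medskip\noindent\emph{Part 1.} We prove a more general inequality. If $v\in\calV$ is any fixed point of $\calT_\lambda$ and $\sigma$ is its greedy strategy, then
\begin{equation}\label{eq:key}
\KL{\QQ}{\Pg}+\lambda W\ge\log Z(s_0)-v(s_0)+\KL{\QQ}{\QQ^\sigma}.
\end{equation}
We may assume $\KL{\QQ}{\Pg}<\infty$. Then $\E T<\infty$ by Lemma~\ref{lem:length}, and so $\E N<\infty$. Let $u$ be as in Lemma~\ref{lem:density}. It is nonnegative and satisfies $Pu(x)\le\lambda$ for every $x$. The output transitions are distinct calls, so conditioning on $\mathcal F_{i-1}$ gives
\[
\E\sum_{t<T}u(X_t,S_{t+1})\le\sum_{i\ge1}\E\big[\mathbf 1_{\{N\ge i\}}u(\hat X_i,Y_i)\big]=\sum_{i\ge1}\E\big[\mathbf 1_{\{N\ge i\}}Pu(\hat X_i)\big]\le\lambda\,\E N.
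\]
Since $\QQ\ll\Pg$, the law $\QQ$ is carried by admissible trajectories, on which the density~\eqref{eq:density} is positive. Consequently
\[
\KL{\QQ}{\QQ^\sigma}=\KL{\QQ}{\Pg}-\log Z(s_0)+v(s_0)+\E\sum_{t<T}u(X_t,S_{t+1})-\lambda\,\E T.
\]
The last two terms total at most $\lambda W$. This proves~\eqref{eq:key}. Taking $v=V_\lambda$ and using~\eqref{eq:G} gives~\eqref{eq:frontier}.

\medskip\noindent\emph{Part 2.} For $\lambda<\lambda'$, apply~\eqref{eq:frontier} at each price to the optimal strategy for the other. This yields
\[
\lambda(W_\lambda-W_{\lambda'})\le D_{\lambda'}-D_\lambda\le\lambda'(W_\lambda-W_{\lambda'}),
\]
which implies both monotonicity claims.

If $Z(s)>0$, then $\lambda\mapsto V_\lambda(s)$ is a finite-valued supremum of affine functions on $(0,\infty)$, by~\eqref{eq:identity}. It is therefore convex and continuous there. It is continuous at $0$ by~\eqref{eq:G}, applied with initial state $s$. If $Z(s)=0$, it is identically $-\infty$. Also $V_\lambda\le V_0$. Lemma~\ref{lem:op} now shows that the reservation value of $V_\lambda$ is continuous in $\lambda\in[0,\infty)$ wherever $PZ>0$. By bounded convergence, so is the positive acceptance rate $\ab_\lambda$ of $\sigma_\lambda$. By~\eqref{eq:density}, so is $f_\lambda=\dd\QQ^{\sigma_\lambda}/\dd\Pg$ on each admissible trajectory. Fatou's lemma shows that
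\[
D_\lambda=\Eg[f_\lambda\log f_\lambda]\quad\text{and}\quad W_\lambda=\Eg\Big[f_\lambda\sum_{t<T}\big(1/\ab_\lambda(X_t)-1\big)\Big]
\]
are lower semicontinuous. The combination $D_\lambda+\lambda W_\lambda$ is continuous by~\eqref{eq:G}, so both are continuous for $\lambda>0$. At $0$, continuity follows from lower semicontinuity and the bounds $D_\lambda\le\lambda W_0$ and $W_\lambda\le W_0$.

By~\eqref{eq:frontier}, $\Gamma(B)\ge D_\lambda+\lambda(W_\lambda-B)$ for all $B$ and $\lambda$. At $B=W_\lambda$ this is attained by $\sigma_\lambda$. For $B\ge W_0$, the sampler $\sigma_0$ gives $\Gamma(B)=0$. For $B<W_0$, continuity provides $\lambda>0$ with $W_\lambda>B$, so $\Gamma(B)>0$. For $B<\lim_{\lambda\to\infty}W_\lambda$, letting $\lambda\to\infty$ gives $\Gamma(B)=\infty$.

\medskip\noindent\emph{Part 3.} As in Part 1, $\E N<\infty$. Define the finite measures
\[
\xi=\E\sum_{t\le T}\delta_{X_t},\qquad m=\E\sum_{t<T}\delta_{(X_t,S_{t+1})},\qquad\zeta=\E\sum_{i\le N}\delta_{\hat X_i}.
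\]
The conditioning argument of Part 1, applied to indicators, gives $m\le\zeta\otimes P$. Let $\alpha\in[0,1]$ be the density of $m$ with respect to $\zeta\otimes P$. The $x$-marginal of $m$ is $m_1=\ab\zeta$, and $m_1\le\xi$. Let $q=\dd m_1/\dd\xi\in[0,1]$, and disintegrate $\xi=\xi_\calS\otimes\pi$. Reset $\alpha=1$ on the $m_1$-null set $\{\ab=0\}$, and put $\kappa=\ab$. This defines a strategy $\sigma$ with $m=(q\xi)\otimes\nu$.

With the kernel $\sfK$ of Lemma~\ref{lem:eval}, we have $\xi_\calS=\delta_{s_0}+\xi_\calS\sfK$. Iterating shows that the state occupation measure $\sum_j\delta_{s_0}\sfK^j$ of $\sigma$ is at most $\xi_\calS$. All costs are nonnegative, so $W(\sigma)\le\int(1/\ab-1)\,\dd m_1\le\E N-\E T$ and
\[
-V_0^\sigma(s_0)\le\int\KL{\pi}{\mu}\,\dd\xi_\calS+\int\kl(q\,\|\,\gamma)\,\dd\xi+\int\KL{\nu}{P}\,\dd m_1-\int\log\ell\,\dd(\xi-m_1).
\]
Here $\xi-m_1$ is the law of $X_T$ under $\QQ$.

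Consider the expected counting measure of the histories visited under $\QQ$, which is finite. By construction, $\pi(\cdot\mid s)$ is the conditional average, under this measure, of the action laws of $\QQ$ after histories ending in $s$. Likewise $q(x)$ and $\nu(\cdot\mid x)$ are conditional averages of its continuation and transition laws after histories ending in $x$, restricted in the latter case to those that continue. The prior kernels depend only on $s$ or $x$. By convexity of the divergence and the chain rule, the first three integrals sum to at most $\KL{\QQ}{\PP}$. Equations~\eqref{eq:elbo} and~\eqref{eq:identity} give $\KL{\QQ^\sigma}{\Pg}\le\KL{\QQ}{\Pg}$.

Finally, a strategy with zero waste almost surely never rejects, so its law belongs to the fixed-dynamics family. Conversely, every member of that family with finite divergence is a sampler with zero waste.
\end{proof}

\subsection{The Cost of Closing the Gap}\label{app:cost}

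\begin{proof}[Proof of Proposition~\ref{prop:cost}]
The bound on $H$ is Lemma~\ref{lem:length} with $\QQ=\Pg$. Formula~\eqref{eq:W0} was proved in Appendix~\ref{app:identity}, and its minimality is part of Theorem~\ref{thm:frontier}. Where $PZ(x)>0$, let $\omega(x,s')=Z(s')/PZ(x)$. The posterior transition kernel is $\omega P$.

\emph{Part 1.} We may assume $H>0$. Put $y=M/PZ-1$ and $\psi(y)=(1+y)\log(1+y)-y$. The value $\omega=1+y$ is attained on an atom, so
\[
\KL{\omega P}{P}=P[\omega\log\omega-\omega+1]\ge\delta\,\psi(y).
\]
By the chain rule, $\delta\,\Eg\sum_{t<T}\psi(y(X_t))\le\KL{\Pg}{\PP}\le\Lambda$. Also $W_0=\Eg\sum_{t<T}y(X_t)$, so Jensen's inequality gives $H\psi(W_0/H)\le\Lambda/\delta$. The elementary bound $\psi(y)\ge y^2/(2+2y/3)$ for $y\ge0$ yields $W_0^2\le(2H+2W_0/3)\Lambda/\delta$. Solving this quadratic inequality proves the claim.

\emph{Part 2.} Since $PZ\ge e^{P\log Z}$, we have $P\omega^p\le e^{p^2\eta^2/2}$. Put $y=\eta+\sqrt{2\log(H/\varepsilon)}$, so that $\log k=\eta^2+\eta y$. Then
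\[
P(\omega-k)^+\le k^{-y/\eta}P\omega^{1+y/\eta}\le e^{(\eta^2-y^2)/2}\le\varepsilon/H.
\]
Define an attempt as follows. Choose actions and termination as $\sigma_0$ does. On continuing from $x$, abort with probability $1-\beta$, where $\beta=P\min(\omega,k)$. Otherwise redraw until acceptance, with $\alpha=\min(1,\omega/k)$. This step uses $\beta\cdot(k/\beta)=k$ calls on average, and has the subprobability kernel $\min(\omega,k)P\le\omega P$.

Thus the law of each unaborted prefix is dominated by its posterior law. An attempt uses at most $kH$ calls on average and aborts with probability at most $H\cdot\varepsilon/H=\varepsilon$. Repeat independent attempts until one finishes. The expected number of calls is at most $kH/(1-\varepsilon)$, and the output has density at most $1/(1-\varepsilon)$ with respect to $\Pg$.
\end{proof}

\subsection{Policy Iteration}\label{app:pi}

\begin{proof}[Proof of Theorem~\ref{thm:pi}]
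\emph{Evaluation.} The update of $R$ is affine. Its linear part $\mathsf L$ is the subprobability kernel from the pair at which one draw is made to the pair at which the next draw is made. The $j$th iterate from a bounded $R$ equals the $j$th iterate from zero plus $\mathsf L^jR$. If $R^\sigma_\lambda(x)=-\infty$, this bounded term does not affect the limit. Otherwise $V^\sigma_\lambda$ is finite $\nu(\cdot\mid x)$-almost everywhere, so the run from $x$ terminates almost surely by Appendix~\ref{app:identity}. Each accepted transition takes finitely many draws. Hence $|\mathsf L^jR(x)|\le\|R\|_\infty\,\mathsf L^j1(x)\to0$.

\emph{Improvement.} Let $v=V^\sigma_\lambda$. Then $v=\calT^\sigma_\lambda v\le\calT_\lambda v=\calT_\lambda^{\sigma^+}v$. Lemma~\ref{lem:eval} gives $v\le V_\lambda^{\sigma^+}$. Applying $\calT_\lambda^{\sigma^+}$ to both sides gives $\calT_\lambda v\le V_\lambda^{\sigma^+}$.

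\emph{Convergence.} Let $v\in\calV$ be a fixed point. We know that $v\le V_\lambda$, so the two agree where $Z=0$. At any initial state with $Z>0$, apply~\eqref{eq:key} to the sampler $\sigma_\lambda$. By~\eqref{eq:G} this gives $v\ge V_\lambda$ there. The fixed point is therefore unique.

The sequence $\calT_\lambda^j(-\infty)$ increases, and its limit is a fixed point by Lemma~\ref{lem:op}. That limit must be $V_\lambda$. The improvement step gives
\[
\calT_\lambda^j(-\infty)\le V_\lambda^{\sigma^{(j)}}\le V_\lambda,
\]
which proves convergence of the values. For the divergence bound we may assume $V_\lambda^{\sigma^{(j)}}(s_0)$ is finite. If $\lambda=0$, the bound follows from~\eqref{eq:identity}. If $\lambda>0$, then~\eqref{eq:identity} shows that $\sigma^{(j)}$ is a sampler with finite waste, and the bound follows from~\eqref{eq:identity}, \eqref{eq:frontier} and~\eqref{eq:G}.

For the rate, let $F(z)=\exp(\calT_\lambda\log z)$ for $0\le z\le1$, and let $z^\star=e^{V_\lambda}$. By~\eqref{eq:dual}, $F$ is monotone and concave, and hence so are its iterates. Suppose $F^n(0)\ge\epsilon z^\star$ for some $n$ and some $\epsilon\in(0,1)$. For $\beta\in[0,1]$, concavity gives
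\[
F^n((1-\beta)z^\star)\ge(1-\beta)z^\star+\beta\epsilon z^\star.
\]
By induction, $F^{jn}(0)\ge(1-(1-\epsilon)^j)z^\star$, which is a geometric rate. If $\inf\ell>0$, take $n=1$ and $\epsilon=(1-\gamma)\inf\ell$. If $\calS$ is finite, pointwise convergence supplies an $n$ for $\epsilon=\frac12$.
\end{proof}

\subsection{Lemmas}\label{app:lemmas}

For a strategy $\sigma$, define the nonnegative costs
\begin{align*}
c_1(x)&=\KL{\nu}{P}+d(\kappa/\ab)+\lambda(1/\ab-1),\\
c(s)&=\KL{\pi}{\mu}+\pi\big[\kl(q\,\|\,\gamma)-(1-q)\log\ell+qc_1\big].
\end{align*}
Define also $\sfK v=\pi[q\,\nu v]$ and $\calT^\sigma_\lambda v=-c+\sfK v$.

\begin{lemma}\label{lem:eval}
We have $V^\sigma_\lambda=-\sum_{j\ge0}\sfK^jc$. This is a fixed point of $\calT^\sigma_\lambda$, and it dominates every $v\in\calV$ with $v\le\calT^\sigma_\lambda v$.
\end{lemma}
\begin{proof}
Let $\bar v=-\sum_j\sfK^jc=\lim_j(\calT^\sigma_\lambda)^j0$. It is a fixed point by monotone convergence. If $v\le0$ and $v\le\calT^\sigma_\lambda v$, then $v\le(\calT^\sigma_\lambda)^j0$ for all $j$, so $v\le\bar v$.

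The calculation proving~\eqref{eq:one} gives $Pr=-\ab\,[\KL{\nu}{P}+d(\kappa/\ab)]$. Equation~\eqref{eq:R} therefore reads
\[
R=\ab(\nu V-c_1)+(1-\ab)R.
\]
This holds when $R=\nu V-c_1$, so $\bar v$ extends to a nonpositive solution of~\eqref{eq:V}--\eqref{eq:R}. Conversely, at each $x$ any nonpositive solution has either $R=\nu V-c_1$ or $R=-\infty$. It thus satisfies $V\le\calT^\sigma_\lambda V$, and so $V\le\bar v$.
\end{proof}

\begin{lemma}\label{lem:op}
The operator $\calT_\lambda$ maps $\calV$ into itself, is monotone, and is continuous under pointwise convergence of sequences. For every strategy, $\calT^\sigma_\lambda v\le\calT_\lambda v$, with equality for the greedy strategy.

Suppose further that $v_n\to v$ pointwise in $\calV$, $\lambda_n\to\lambda$ and $Pe^v(x)>0$. If $\lambda>0$, or if $v_n\le v$ for all $n$, then the reservation values of $(v_n,\lambda_n)$ at $x$ converge to that of $(v,\lambda)$.
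\end{lemma}
\begin{proof}
The function $b$ is measurable because $\{b>y\}=\{P(v-y)^+>\lambda\}$. By~\eqref{eq:C}, $C_\lambda$ is monotone and nonpositive, and so is $\calT_\lambda$. To maximize $\calT^\sigma_\lambda v$, first take $\kappa=\ab$, then use Proposition~\ref{prop:one} for $\alpha$, and then use the Gibbs formula for $q$ and for $\pi$. The successive maxima are $C_\lambda v$, $\log w$ and $\log\mu w$, attained by the greedy choices. When a maximum is $-\infty$, every choice attains it.

For the last claim, bounded convergence gives $\phi_n(y):=P(v_n-y)^+\to\phi(y):=P(v-y)^+$ for each real $y$. If $y<b$, then $\phi(y)>\lambda$, so $b_n>y$ eventually. If $y>b$ and $\lambda>0$, then $\phi(y)<\lambda$, so $b_n\le y$ eventually. If $y>b$, $\lambda=0$ and $v_n\le v$, then $\phi_n(y)=0$, so again $b_n\le y$. Hence $b_n\to b$.

It remains to prove continuity for fixed $\lambda$. If $Pe^v=0$, then $C_\lambda v_n\le\lambda+\log Pe^{v_n}\to-\infty$. Otherwise $C_\lambda v_n\to C_\lambda v$ by bounded convergence, using $b_n\to b$ when $\lambda>0$ and $C_0v=\log Pe^v$ when $\lambda=0$. Bounded convergence under $\mu$ then gives $\calT_\lambda v_n\to\calT_\lambda v$.
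\end{proof}

Call a finite trajectory \emph{admissible} if $\ell(X_T)>0$, $Z(S_t)>0$ for $t\le T$, and $PZ(X_t)>0$ for $t<T$. By the Markov property of the prior, $\Pg$ is carried by admissible trajectories.

\begin{lemma}\label{lem:density}
Let $v\in\calV$ be a fixed point of $\calT_\lambda$, with greedy strategy $\sigma$. Put $u(x,s')=(v(s')-b(x))^+$ if $Pe^v(x)>0$, and $u(x,s')=0$ otherwise. Then $v$ is finite wherever $Z>0$, and on admissible trajectories
\begin{equation}\label{eq:density}
\frac{\dd\QQ^\sigma}{\dd\Pg}=\exp\Big(\log Z(s_0)-v(s_0)+\lambda T-\sum_{t<T}u(X_t,S_{t+1})\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $z_0=0$ and $z_{j+1}=\mu[(1-\gamma)\ell+\gamma Pz_j]$, so that $z_j\uparrow Z$. Suppose $v$ is finite wherever $z_j>0$. If $z_{j+1}(s)>0$, then on a set of actions of positive prior measure either $\ell>0$ or $Pe^v>0$. On that set $w>0$, so $v(s)=\log\mu w(s)$ is finite. Induction proves the first claim.

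On an admissible trajectory, all denominators below are therefore positive. For $t<T$, the action, the decision to continue and the transition contribute to $\dd\QQ^\sigma/\dd\PP$ the factor
\[
\frac{w(X_t)}{e^{v(S_t)}}\cdot\frac{e^{C_\lambda v(X_t)}}{w(X_t)}\cdot\frac{e^{v(S_{t+1})-u(X_t,S_{t+1})}}{e^{C_\lambda v(X_t)-\lambda}}
=e^{v(S_{t+1})-v(S_t)+\lambda-u(X_t,S_{t+1})}.
\]
The last action and the decision to stop contribute $\ell(X_T)e^{-v(S_T)}$. Multiplying these factors and dividing by $\dd\Pg/\dd\PP=\ell(X_T)/Z(s_0)$ gives~\eqref{eq:density}.
\end{proof}

\begin{lemma}\label{lem:length}
Every trajectory law $\QQ$ from $s_0$ satisfies
\[
\E_\QQ T\le\frac{2}{1-\gamma}\big(\KL{\QQ}{\Pg}+\Lambda+1\big).
\]
\end{lemma}
\begin{proof}
Let $\theta=\frac12\log(1/\gamma)\ge(1-\gamma)/2$. Then $\E_\PP e^{\theta T}=1+\sqrt\gamma\le e$. Apply the Gibbs formula to $\theta\min(T,j)$ and let $j\to\infty$. This gives $\theta\,\E_\QQ T\le\KL{\QQ}{\PP}+1$. By~\eqref{eq:elbo} and $\ell\le1$, we have $\KL{\QQ}{\PP}\le\KL{\QQ}{\Pg}+\Lambda$.
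\end{proof}

\end{document}
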